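# Counting Principal Components Requires Nearly Quadratic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of principal components of a data set is the number of large eigenvalues of its covariance matrix. We determine, up to logarithmic factors, the communication needed to compute this number when $d$-dimensional data are split between two machines and a constant gap separates the large eigenvalues from the small ones. Zhang, Wainwright and Jordan showed that $\widetilde O(d)$ bits give additive error $O(\sqrt d)$, and left the cost of higher accuracy open. We prove that additive error $h$ costs $\widetilde\Theta(d^2/h^2)$ bits for $1\le h\le\sqrt d$. The lower bound holds for all randomized protocols, with any number of rounds. In particular, an exact count costs almost as much as sending the whole matrix.

## 1. Introduction

Principal components analysis (PCA) starts with a choice of how many components to keep. A standard rule keeps those whose variance exceeds a threshold. The resulting count is also called the generalized, or numerical, rank. When no eigenvalue is near the threshold, it is a very stable quantity: perturbations of small operator norm leave it unchanged.

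For data held on several machines, PCA algorithms usually take the number of components as an input [1, 2]. Zhang, Wainwright and Jordan [3] studied the cost of computing it. They showed that deterministic protocols need $\Omega(d^2)$ bits, whereas a randomized protocol estimates a count $r$ to relative error $O(r^{-1/2})$ with $\widetilde O(d)$ bits. Their randomized lower bound is $\Omega(d)$. They left open the cost of higher accuracy, and in particular of an exact count when the spectrum has a constant gap.

To our knowledge, no superlinear randomized lower bound was known for this problem. Quadratic bounds for algebraic rank [4, 5, 6] come from finite fields and provide no spectral gap. The quadratic bound for approximate null vectors [7] concerns one-way protocols, and the bounds for PCA in [8] concern matrix–vector queries. Gap-Hamming lower bounds [9, 10] apply to traces, which, unlike the count, are sensitive to perturbations of small operator norm.

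We show that an exact count needs $\Omega(d^2/\log^2 d)$ bits, and that the algorithm of [3] has the optimal worst-case dependence on the additive error. In our hard instance, both machines see noisy copies of a random matrix of rank $k-1$ or $k$. We first show that a protocol can detect the extra component only if its transcript helps to predict that component. We then use the invariance of the matrix under rotations of its factors to show that a short transcript cannot do so. The first step splits a divergence according to the speaker, as in [10]. The second combines the leave-one-out viewpoint of the cavity method [11] with a bound on the score of a short message, as in [12].

Section 2 defines the problem. Section 3 recalls the upper bound and constructs the hard instances. Section 4 proves the lower bound, and Section 5 gives consequences.

## 2. Problem Formulation

Two machines hold positive semidefinite matrices $A_1,A_2\in\mathbb R^{d\times d}$. For known thresholds $0<\alpha<\beta<1$, they are promised that the spectrum of $A=A_1+A_2$ lies in $[0,\alpha]\cup[\beta,1]$. Let $r(A)$ be the number of eigenvalues in $[\beta,1]$.

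The machines share random coins and exchange bits. The past transcript and the coins determine who speaks next, and each bit may also depend measurably on the speaker's input. Neither local computation nor the number of rounds is restricted. For an integer $h\ge1$, let $\mathrm{CC}(d,h)$ be the least worst-case number of bits needed to output an integer $\hat r$ with $|\hat r-r(A)|<h$, with probability at least $2/3$ on every promised input. Thus $h=1$ asks for the exact count.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The letters $c,C$ denote positive constants that may change from line to line, and $\lesssim$ hides such a constant. A *standard* matrix has independent $N(0,1)$ entries. For $F\in\mathbb R^{n\times n}$, put
$$\mathcal J(F)=\frac1{\sqrt n}\begin{pmatrix}0&F\\F^\top&0\end{pmatrix}.$$
Its eigenvalues are $\pm\sigma_i(F)/\sqrt n$, where $\sigma_i(F)$ are the singular values of $F$.

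We use Gaussian and spherical concentration, norm bounds for Gaussian matrices and the Hanson–Wright inequality [13], as well as the Marchenko–Pastur law. We also use the following facts.

**(F1)** (Log-Sobolev and transport inequalities; see [14].) If $\mu$ has density $f$ with respect to the standard Gaussian law $\gamma$, then $W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma)\le\mathbb E_\mu|\nabla\log f|^2$.

**(F2)** (Sudakov–Fernique; see [15].) If two Gaussian processes have equal means and the first has smaller mean-square increments, then it has the smaller expected supremum.

**(F3)** For fixed symmetric $m\times m$ matrices $H_i$ and independent $g_i\sim N(0,1)$,
$$\mathbb E\,\lambda_{\max}\Big(\sum_i g_iH_i-\frac12\sum_iH_i^2\Big)\le\log m .$$
Indeed, iterating $\mathbb E\operatorname{tr}e^{F+X}\le\operatorname{tr}e^{F+\log\mathbb Ee^X}$ [16, Corollary 3.3] bounds the expected trace exponential of this matrix by $m$. Jensen's inequality then gives (F3).

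## 3. Algorithm and Hard Instances

We first recall the approach of [3], with $\alpha,\beta$ fixed. Take a polynomial $\varphi$ of degree $O(\log d)$ that is within $1/(10d)$ of $0$ on $[0,\alpha]$ and of $1$ on $[\beta,1]$. For a random sign vector $z$, the variable $z^\top\varphi(A)z$ has mean within $1/10$ of $r(A)$ and variance at most $3d$. It therefore suffices to average $O(1+d/h^2)$ copies. The coefficients of $\varphi$ are polynomial in $d$, so each product with $A$ needs only $O(\log d)$ bits per coordinate. Hence
$$\mathrm{CC}(d,h)\lesssim(d+d^2/h^2)\log^2d. \tag{3.1}$$

We now construct the hard instances. Fix $\theta=\sqrt{0.55}$, and let $k=\lfloor\kappa n\rfloor$ for a small absolute constant $\kappa$. Let $w_i=(u_i,v_i)\in\mathbb R^n\times\mathbb R^n$, $i\le k$, be independent standard Gaussian vectors. For $j\in\{k-1,k\}$, let $\mathsf P_j$ be the law of
$$X_l=\theta M_j+\Xi_l\quad(l=1,2),\qquad M_j=n^{-1/2}\sum_{i\le j}u_iv_i^\top ,$$
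where $\Xi_1,\Xi_2$ are independent noise matrices with independent $N(0,1.02)$ entries. Machine $l$ receives $X_l$.

Up to a constant factor, $X_1+X_2$ equals $\vartheta M_j+G$, with $G$ standard and $\vartheta^2=1.1/1.02>1$. Each input is thus below the spectral transition of [17], while their sum is above it. The next lemma checks that the resulting gap persists at rank $\kappa n$.

**Lemma 1.** *There are absolute constants $\kappa\in(0,1)$ and $z>2$ such that, for $j\in\{k-1,k\}$, with probability $1-o(1)$,*
$$\sigma_j(\vartheta M_j+G)\ge z\sqrt n,\qquad\sigma_{j+1}(\vartheta M_j+G)\le(2+o(1))\sqrt n .$$

*Proof.* The second bound follows from $\operatorname{rank}M_j\le j$ and $\|G\|\le(2+o(1))\sqrt n$.

For the first, choose $z>2$ so that $g=(z-\sqrt{z^2-4})/2$ exceeds $1/\vartheta$. With probability $1-o(1)$, the resolvent $\mathcal R=(zI-\mathcal J(G))^{-1}$ has norm at most $2/(z-2)$. Let $P_1,P_2$ project onto the two halves of $\mathbb R^{2n}$. By the Marchenko–Pastur law, $n^{-1}\operatorname{tr}(P_l\mathcal R)\to g$ in probability.

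The matrix $W=(w_1,\dots,w_j)$ is independent of $\mathcal R$. The Hanson–Wright inequality and a net argument give, with probability $1-o(1)$,
$$\|n^{-1}W^\top P_l\mathcal RW-gI\|\le C\sqrt\kappa+o(1),\qquad l=1,2 .$$
For a unit vector $\xi\in\mathbb R^j$, put $x=\mathcal RW\xi$. Then
$$\frac1n x^\top\big(\mathcal J(\vartheta M_j+G)-zI\big)x=\frac{2\vartheta}{n^2}\langle W^\top P_1x,W^\top P_2x\rangle-\frac1n\xi^\top W^\top\mathcal RW\xi .$$
The right side is at least $2g(\vartheta g-1)-C\sqrt\kappa-o(1)$, which is positive for small $\kappa$. The quadratic form is therefore positive on a $j$-dimensional subspace. ∎

Each machine can turn its input into a positive semidefinite matrix, in such a way that the small eigenvalues of the sum are as small as we wish.

**Lemma 2.** *There is an absolute constant $\beta_0\in(0,1/2)$ with the following property. For each $\alpha\in(0,\beta_0)$, there are an integer $p\lesssim\log(1/\alpha)$ and maps $X_l\mapsto A_l\succeq0$ into matrices of order $4np$. Under $\mathsf P_j$, with probability $1-o(1)$ uniformly in $\alpha$, the sum $A_1+A_2$ has $2(n-j)$ eigenvalues in $[0,\alpha]$ and all others in $[\beta_0,1]$.*

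*Proof.* By Lemma 1, we may take $T_l$ to be a constant multiple of $\mathcal J(X_l)$ so that the following holds with probability $1-o(1)$, for an absolute $\eta\in(0,1)$. The matrix $T=T_1+T_2$ has $2j$ eigenvalues of modulus at least $1+\eta$, its other $2(n-j)$ eigenvalues have modulus at most $1-\eta$, and $\|T_l\|\lesssim1$.

Let $F$ be the $p\times p$ shift, $F(x_1,\dots,x_p)=(x_2,\dots,x_p,0)$. Put
$$L_1=T_1\otimes I-I\otimes F,\qquad L_2=T_2\otimes I,\qquad L=L_1+L_2 .$$
In an eigenbasis of $T$, the matrix $L$ has one block $\mu I-F$ for each eigenvalue $\mu$. If $|\mu|\ge1+\eta$, all singular values of the block are at least $\eta$. If $|\mu|\le1-\eta$, then $p-1$ of them are at least $\eta$, by Weyl's inequality. The last is at most $(1-\eta)^p$, as the vector $(1,\mu,\dots,\mu^{p-1})$ shows.

Let $A_1,A_2$ represent the forms $|y-L_1x|^2$ and $|y+L_2x|^2$ in $(x,y)\in\mathbb R^{4np}$. Their sum is
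$$2|y'|^2+\tfrac12|Lx|^2,\qquad y'=y+\tfrac12(L_2-L_1)x .$$
The map $(x,y)\mapsto(x,y')$ and its inverse have bounded norm. So the ordered eigenvalues of $A_1+A_2$ are within constant factors of those of $\operatorname{diag}(L^\top L/2,\,2I)$. Rescale by an absolute constant to make the norm at most one, and take $p=\lceil C\log(1/\alpha)\rceil$. ∎

The next section shows that short transcripts cannot reliably distinguish $\mathsf P_k$ from $\mathsf P_{k-1}$.

## 4. Theoretical Analysis

Our main result matches (3.1), up to logarithmic factors, for all $h\le\sqrt d$.

**Theorem 1.** *There are absolute constants $\beta_0,c,C>0$ such that, whenever $0<\alpha<\beta\le\beta_0$ and $d\ge Ch\log(1/\alpha)$,*
$$\mathrm{CC}(d,h)\ge\frac{c\,d^2}{h^2\log^2(1/\alpha)\log^2d}.$$

It follows from a statement about the two input laws.

**Theorem 2.** *There are absolute constants $c,C_0>0$ such that the following holds for all large $n$. For every deterministic protocol on $(X_1,X_2)$ with at most $cn^2/\log^2n$ bits, the laws of its transcript $\Pi$ satisfy $\mathrm{KL}(\mathsf P_k^\Pi\,\|\,\mathsf P_{k-1}^\Pi)\le C_0$.*

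*Proof of Theorem 1.* Take $p$ from Lemma 2 and put $n=\lfloor d/(4ph)\rfloor$. Each machine forms $A_l\otimes I_h$ and pads it with zeros to order $d$. With probability $1-o(1)$, the promise holds and the count is $h(4np-2n+2j)$. The two possible counts differ by $2h$, so a counting protocol determines $j$.

Repeat the protocol $O(\log(1/\delta))$ times, announce the majority answer, and fix the coins by averaging. For large $n$, this gives a deterministic test whose two error probabilities are at most $\delta$. The divergence between its transcript laws is then at least $(1-\delta)\log(1/\delta)-\log2$. This exceeds $C_0$ for a small absolute $\delta$, so Theorem 2 gives $\mathrm{CC}(d,h)\gtrsim n^2/\log^2n$. ∎

The proof of Theorem 2 uses two lemmas. The first bounds the divergence between Gaussian mixtures by their posterior means. Its proof is a convexity argument of the kind used in [14].

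**Lemma 3.** *Let $g$ be a standard Gaussian vector independent of the square-integrable vectors $\xi,\xi'$. Let $\mu,\mu'$ be the laws of $\xi+g$ and $\xi'+g$. Put $\mathcal I=\mathbb E\,|\mathbb E[\xi\mid\xi+g]|^2$, and define $\mathcal I'$ likewise. Then $\mathrm{KL}(\mu\|\mu')\le2(\mathcal I+\mathcal I')$.*

*Proof.* The density of $\mu$ with respect to $\gamma$ is $f(x)=\mathbb E\,e^{\langle\xi,x\rangle-|\xi|^2/2}$. Its logarithm is convex, with gradient $\mathbb E[\xi\mid\xi+g=x]$. The same holds for the density $f'$ of $\mu'$.

By (F1), $\mathbb E_\mu\log f\le\mathcal I/2$ and $W_2(\mu,\mu')\le\sqrt{\mathcal I}+\sqrt{\mathcal I'}$. For an optimal coupling $(x,x')$ of $\mu$ and $\mu'$, convexity gives
$$\mathbb E\log f'(x)\ge\mathbb E\log f'(x')+\mathbb E\langle\nabla\log f'(x'),x-x'\rangle\ge-\sqrt{\mathcal I'}\big(\sqrt{\mathcal I}+\sqrt{\mathcal I'}\big).$$
Subtract this from the bound on $\mathbb E_\mu\log f$. ∎

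From now on, write
$$W=(w_1,\dots,w_k),\qquad M=M_k,\qquad\Delta=n^{-1/2}u_1v_1^\top,\qquad R=M-\Delta .$$
The component $\Delta$ has squared Frobenius norm about $n$. The next lemma says that only $O(1)$ of this can be predicted from a short message, even with noisy copies of $R$ and weak observations of $\Delta$.

A *Gaussian family* is a finite list of $n\times n$ random matrices whose vectors of entries, one for each position, are i.i.d. $N(0,\Sigma)$. Here $\Sigma$ does not depend on $n$.

**Lemma 4.** *Let $(\Xi_1,\Xi_2,B_1,B_2,N_1,\dots,N_q)$ be a Gaussian family independent of $W$, with $\Sigma\succ0$. Suppose the $N_i$ are standard, and independent of each other and of $(B_1,B_2)$. Put*
$$X_l=\theta M+\Xi_l,\qquad Y_l=\theta R+B_l,\qquad O_i=c_i\Delta+N_i,\qquad\text{where }\sum_ic_i^2<1 .$$
*Let $\Pi$ be any measurable function of $(X_1,X_2)$ with at most $2^s$ values. If $s\le cn^2/\log^2n$ and $n\ge C$, then*
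$$\mathbb E\,\big\|\mathbb E[\Delta\mid Y,O,\Pi]\big\|_F^2\le C .$$
*The constants depend only on $\Sigma$ and the $c_i$.*

*Proof.* Call an event *negligible* if its probability is at most $Ce^{-c\sqrt n}$. Whenever we discard such an event, the integrand has second moment polynomial in $n$, so the expectation changes by $o(1)$. Write $w=w_1=(u,v)$.

**Step 1: a chain of models.** Define model $t$ by subtracting $t$ from the variances of all the $B_l$ and $N_i$, leaving the other entries of $\Sigma$ unchanged. Choose a constant $t_0\in(0,1)$ such that, for $0\le t\le t_0$, the covariance stays positive definite and
$$\lambda_t=\frac{\sum_ic_i^2}{1-t}<1 .$$
Define $\varepsilon>0$ by $2\sqrt{\lambda_{t_0}}/(1+\lambda_{t_0})=1-3\varepsilon$. In model $t$, put
$$\mathcal T=(Y,O,\Pi),\qquad K=\mathbb E[ww^\top\mid\mathcal T],\qquad\ell(t)=\mathbb E\|K\| .$$
Since $\mathbb EK=I$, we have $1\le\ell(t)\le2n$. Let $\tau=t_0/\lceil\varepsilon^{-1}\log(2n)\rceil$. We will prove
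$$\sqrt{\ell(t-\tau)}\le C+(1-\varepsilon)\sqrt{\ell(t)},\qquad\tau\le t\le t_0. \tag{4.1}$$
Iterating from $t_0$ down to $0$ gives $\ell(0)\lesssim1$. This proves the lemma, because in model $0$
$$\mathbb E\|\mathbb E[\Delta\mid\mathcal T]\|_F^2\le\frac{\mathbb E\|K\|_F^2}{n}\le\frac{\mathbb E[\|K\|\operatorname{tr}K]}{n}=\frac{\mathbb E[\|K\|\,|w|^2]}{n}\le3\ell(0)+o(1).$$

To prove (4.1), work in model $t$ and write $\ell=\ell(t)$, $\ell'=\ell(t-\tau)$ and $\lambda=\lambda_t$. Let $\Gamma$ be a list of $q+2$ fresh, independent standard matrices. Then
$$\mathcal T'=\big((Y,O)+\sqrt\tau\,\Gamma,\ \Pi\big)$$
has, jointly with $W$, the law of the observation in model $t-\tau$. Let $e=e(\mathcal T')$ be a measurably chosen top unit eigenvector of $\mathbb E[ww^\top\mid\mathcal T']$. Then
$$\ell'=\mathbb E\langle e,w\rangle^2,\qquad\mathbb E[ww^\top\mid\mathcal T,\Gamma]=K .$$

**Step 2: integration by parts.** Regress $(\Xi_1,\Xi_2)$ linearly on $(B,N)$. The residual $\Xi^\circ$ is independent of $(W,B,N)$; call its covariance $\Sigma^\circ$. Substituting $B_l=Y_l-\theta R$ and $N_i=O_i-c_i\Delta$ gives
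$$X_l=(\text{a function of }R,Y,O)+\gamma_l\Delta+\Xi_l^\circ .$$
The scalars $\gamma_l$ and the matrix $(\Sigma^\circ)^{-1}$ are bounded uniformly in $t$.

Given $(R,Y,O,X)$, the density of $w$ is proportional to $e^{-|w|^2/2}$ times the Gaussian likelihood of $(O,X)$. The gradient of the log-likelihood with respect to $\Delta$ is
$$\sum_i\frac{c_iN_i}{1-t}+\sum_l\big((\Sigma^\circ)^{-1}\gamma\big)_l\,\Xi_l^\circ=O_*-\lambda\Delta+\rho G,\qquad O_*=\sum_i\frac{c_iO_i}{1-t}.$$
Here $0\le\rho\lesssim1$, and $G$ is standard and independent of $(W,Y,O)$. For a fixed matrix $F$, we have $\nabla_w\langle F,\Delta\rangle=\mathcal J(F)w$.

The vector $e$ is fixed given $(R,Y,O,X,\Gamma)$. Integrating the vector field $\langle e,w\rangle e$ by parts therefore yields
$$\ell'=1+\mathbb E\big[\langle e,w\rangle\,\langle e,\mathcal J(O_*-\lambda\Delta+D)w\rangle\big],\qquad D=\rho\,\mathbb E[G\mid W,\mathcal T]. \tag{4.2}$$
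We replaced $\rho G$ by $D$ by conditioning on $(W,\mathcal T,\Gamma)$. Put $a_i=\mathcal J(D)w_i$.

Outside a negligible event, $|u|^2/n$ and $|v|^2/n$ are within $n^{-1/4}$ of one. Since $\mathcal J(\Delta)w=(|v|^2u,|u|^2v)/n$, it follows that
$$\mathbb E\langle e,\mathcal J(\Delta)w-w\rangle^2\le4n^{-1/2}\ell+o(1). \tag{4.3}$$

Next, $O_*=\sqrt\lambda(\sqrt\lambda\Delta+G')$, with $G'$ standard and independent of $\Delta$. Outside a negligible event, $\|\sqrt\lambda\Delta\|\le\sqrt n$. Condition on such a $\Delta$, and rotate its two singular vectors to the first coordinate vector. Apply (F2) to compare $x^\top G'y$ with $\langle g,x\rangle+\langle g',y\rangle$ over unit vectors $x,y$, where $g,g'$ are independent standard Gaussian vectors. This gives
$$\mathbb E_{G'}\|\sqrt\lambda\Delta+G'\|\le\sqrt n\max_{x_1,y_1\in[0,1]}\Big(\sqrt{1-x_1^2}+\sqrt{1-y_1^2}+x_1y_1\Big)+C=2\sqrt n+C .$$
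By Gaussian concentration, $\|\mathcal J(O_*)\|\le2\sqrt\lambda+n^{-1/4}$ outside a negligible event. As $O_*$ is determined by $\mathcal T$,
$$\mathbb E\langle e,\mathcal J(O_*)w\rangle^2\le\mathbb E\big[\|\mathcal J(O_*)\|^2\|K\|\big]\le(4\lambda+o(1))\,\ell. \tag{4.4}$$

Insert (4.3) and (4.4) into (4.2), apply Cauchy–Schwarz, and divide by $\sqrt{\ell'}\ge1$. We obtain
$$(1+\lambda)\sqrt{\ell'}\le1+\big(2\sqrt\lambda+o(1)\big)\sqrt\ell+\big(\mathbb E\langle e,a_1\rangle^2\big)^{1/2}.$$
Since $2\sqrt\lambda/(1+\lambda)\le1-3\varepsilon$, inequality (4.1) will follow from
$$\mathbb E\langle e,a_1\rangle^2\le C+\varepsilon^2\ell. \tag{4.5}$$

**Step 3: the message has a small score.** Let $\pi$ be the conditional probability, given $(W,Y,O)$, of the realized value of $\Pi$. Then $\pi\ge2^{-s}e^{-n}$, except with probability $e^{-n}$. Conditioning a standard Gaussian vector on an event of probability $\pi$ moves its mean by at most $\sqrt{2\log(1/\pi)}$. Also, Jensen's and Markov's inequalities give
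$$\mathbb P(\|D\|>4\rho\sqrt n)\le\mathbb E(\|G\|-3\sqrt n)_+/\sqrt n .$$
Hence the following event has negligible complement:
$$\mathcal E=\big\{\|D\|_F^2\le C(s+n),\ \ \|D\|\le C\sqrt n,\ \ \|W\|\le3\sqrt n\big\}.$$
On $\mathcal E$, the matrix $\mathbf A=(a_1,\dots,a_k)=\mathcal J(D)W$ satisfies $\|\mathbf A\|_F^2\lesssim s+n$ and $\|\mathbf A\|^2\lesssim n$.

Now replace $W$ by $WU$, for an orthogonal $k\times k$ matrix $U$, keeping all noise matrices fixed. This preserves the joint law and leaves $M$ and $\Pi$ unchanged. It also leaves $D$ unchanged, since $D$ is a function of $(M,B,N,\Pi)$. In particular, it preserves $\mathcal E$.

Consequently, conditionally on $\mathcal E$, each $a_i$ has the law of $\mathbf A\xi$, where $\xi$ is an independent uniform unit vector in $\mathbb R^k$. Put $b=\varepsilon_0n/\log^2n$, with a constant $\varepsilon_0>0$ to be fixed in Step 5. If the constant in the bound on $s$ is small enough, then $\|\mathbf A\|_F^2/k\le b/16$ on $\mathcal E$. Spherical concentration gives $\mathbb P(\mathcal E,\ |a_i|^2>b/2)\le2e^{-cb}$. Therefore
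$$\chi=\mathbf 1_{\mathcal E}\,\mathbf 1\{|a_1|^2+|a_2|^2\le b\}$$
equals one outside a negligible event.

Put $m_i=\mathbb E[\chi\langle e,a_i\rangle^2]$ for $i=1,2$. Then $\mathbb E\langle e,a_1\rangle^2=m_1+o(1)$. Permuting $w_2,\dots,w_k$ changes neither $e$ nor $\mathcal E$, so
$$m_2\le\frac{\mathbb E[\mathbf 1_{\mathcal E}\|\mathbf A\|^2]}{k-1}\lesssim1. \tag{4.6}$$

**Step 4: rotating two factors.** We transfer (4.6) to $m_1$. Rotate $(w_1,w_2)$ to
$$(w_1\cos\phi+w_2\sin\phi,\ -w_1\sin\phi+w_2\cos\phi).$$
This preserves the joint law, as well as $\Pi$, $D$ and $\chi$. The derivatives at $\phi=0$ are
$$\dot a_1=a_2,\qquad\dot a_2=-a_1,\qquad\dot\Delta=n^{-1/2}(u_2v_1^\top+u_1v_2^\top).$$
The list $(Y,O)$ has derivative $\mathbf c\otimes\dot\Delta$, where $\mathbf c=(-\theta,-\theta,c_1,\dots,c_q)$.

Let $\Theta(Y,O,\Pi)=\mathbb E_\Gamma[ee^\top]$. As a Gaussian convolution of a bounded function, it is smooth in $(Y,O)$ with bounded gradient. Its derivative along the rotation is
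$$\dot\Theta=\omega\,\mathbb E_\Gamma\big[ee^\top\langle\widetilde\Gamma,\dot\Delta\rangle\big],\qquad\omega=\frac{|\mathbf c|}{\sqrt\tau},\qquad\widetilde\Gamma=\frac1{|\mathbf c|}\sum_i\mathbf c_i\Gamma_i .$$
The matrix $\widetilde\Gamma$ is standard and independent of $(W,\mathcal T)$.

The expectation $\mathbb E[\chi\,a_1^\top\Theta a_2]$ does not depend on $\phi$. The derivative of its integrand is bounded, so we may differentiate under the expectation. This gives
$$m_1-m_2=\omega\,\mathbb E\Big[e^\top\Big(\sum_{i,j}\widetilde\Gamma_{ij}H_{ij}\Big)e\Big],\qquad H_{ij}=\mathbb E\Big[\chi\,\frac{a_1a_2^\top+a_2a_1^\top}2\,\dot\Delta_{ij}\ \Big|\ \mathcal T\Big]. \tag{4.7}$$

**Step 5: bounding the Gaussian series.** For $\|F\|_F=1$, we have $\langle F,\dot\Delta\rangle=w_2^\top\mathcal J(F)w_1$. Permuting $w_2,\dots,w_k$ preserves $\mathcal T$, $w_1$ and $\mathcal E$. Hence
$$\mathbb E[\chi\langle F,\dot\Delta\rangle^2\mid\mathcal T]\le\frac{9n}{k-1}\,\mathbb E\big[|\mathcal J(F)w_1|^2\mid\mathcal T\big]\le\frac{18\|K\|}{k-1}. \tag{4.8}$$

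For a fixed vector $x$, write $H_{ij}x=\mathbb E[\zeta\dot\Delta_{ij}\mid\mathcal T]$, where
$$\zeta=\tfrac12\chi\big(a_1\langle a_2,x\rangle+a_2\langle a_1,x\rangle\big),\qquad|\zeta|^2\le\tfrac b4\,\chi\big(\langle a_1,x\rangle^2+\langle a_2,x\rangle^2\big).$$
Apply Cauchy–Schwarz and (4.8) to each coordinate of $\zeta$, taking the supremum over $F$. Summing over coordinates gives
$$\sum_{i,j}|H_{ij}x|^2\le\frac{18\|K\|}{k-1}\,\mathbb E[|\zeta|^2\mid\mathcal T].$$
In matrix form,
$$\sum_{i,j}H_{ij}^2\preceq\nu\,\Psi,\qquad\nu=\frac{9b\|K\|}{2(k-1)},\qquad\Psi=\mathbb E[\chi(a_1a_1^\top+a_2a_2^\top)\mid\mathcal T].$$
Note that $\mathbb E[e^\top\Psi e]=m_1+m_2$.

Conditionally on $\mathcal T$, apply (F3) to the matrices $H_{ij}/(\omega\nu)$. It bounds the largest eigenvalue, so it applies to the unit vector $e$ even though $e$ depends on $\Gamma$. Multiply by $\omega^2\nu$ and take expectations. Together with (4.7), this gives
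$$m_1-m_2\le\omega^2\log(2n)\,\mathbb E\nu+\tfrac12(m_1+m_2).$$
Therefore
$$m_1\le3m_2+\frac{9|\mathbf c|^2\,b\log(2n)}{(k-1)\,\tau}\,\ell .$$
Since $1/\tau\lesssim\log n$ and $k\asymp n$, the coefficient of $\ell$ is at most $C\varepsilon_0$. Choose $\varepsilon_0$ so that it is at most $\varepsilon^2$. With (4.6), this proves (4.5) and the lemma. ∎

Lemma 4 holds for any short function of the two inputs. We now use the fact that a transcript is written by two separate machines.

*Proof of Theorem 2.* Pad the transcript to a fixed length $s$, and put $\sigma=1/\sqrt2$. For $l=1,2$, take standard matrices $Z_l,N_l$ and matrices $B_l,E_l$ with independent $N(0,0.01)$ entries. All of these are independent of each other and of $W$. For $\iota\in\{0,1\}$ and signs $\epsilon_1,\epsilon_2$, define
$$Y_l=\theta R+B_l,\qquad V_l=\iota\theta\Delta+Z_l,\qquad X_l=Y_l+V_l+E_l,$$
$$S_l=V_l+\sigma\big(N_l+\epsilon_l\,\iota\,\sigma\theta\Delta\big).$$
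The protocol runs on $(X_1,X_2)$. The matrices $Y_l$ and $S_l$ serve only the analysis. Consider four laws of $(Y,S,\Pi)$:

- $Q$ has $\iota=0$.
- $P$ has $\iota=1$ and signs $(-,-)$.
- $P^1$ has $\iota=1$ and signs $(+,-)$.
- $P^2$ has $\iota=1$ and signs $(-,+)$.

The inputs have law $\mathsf P_k$ under $P$ and $\mathsf P_{k-1}$ under $Q$. It therefore suffices to bound $\mathrm{KL}(P\|Q)$.

Under both $P^l$ and $Q$,
$$X_l=Y_l+\frac{S_l}{1+\sigma^2}+\Big(\frac{\sigma^2Z_l-\sigma N_l}{1+\sigma^2}+E_l\Big).$$
The bracket is Gaussian and uncorrelated with $Z_l+\sigma N_l$. So it is independent of $(Y,S,X_{3-l})$. Given $(Y,S)$, the two inputs are thus independent, and $X_l$ has the same law under $P^l$ as under $Q$.

A transcript prefix restricts the inputs to a product set. Hence, whenever machine $l$ speaks, its bit has the same conditional law under $P^l$ and $Q$, given $(Y,S)$ and the prefix.

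Expand $\mathrm{KL}(P\|Q)$ by the chain rule. The terms belonging to the bits of machine $l$ also occur in the expansion of $\mathrm{KL}(P\|P^l)$, whose remaining terms are nonnegative. Therefore
$$\mathrm{KL}(P\|Q)\le\mathrm{KL}(P_{Y,S}\|Q_{Y,S})+\mathrm{KL}(P\|P^1)+\mathrm{KL}(P\|P^2). \tag{4.9}$$

In the first term, $Y$ is independent of $S$ and has the same law under $P$ and $Q$. The matrices $\sqrt{2/3}\,S_l$ are independent and standard under $Q$. Under $P$, each has $\theta\Delta/\sqrt6$ added to it. Lemma 3 bounds this term by $C\,\mathbb E\|\mathbb E[\Delta\mid S]\|_F^2$. This is $O(1)$ by Jensen's inequality and Lemma 4, with $\sum_ic_i^2=\theta^2/3$.

For the second term, $(Y,V_1,S_2,\Pi)$ has the same joint law with $\Delta$ under $P$ and $P^1$, and $N_1$ is independent of all these variables. The matrix $S_1$ is a fixed function of $V_1$ and one further observation. That observation is $N_1-\sigma\theta\Delta$ under $P$ and $N_1+\sigma\theta\Delta$ under $P^1$. Data processing and Lemma 3, applied conditionally on $(Y,V_1,S_2,\Pi)$, give
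$$\mathrm{KL}(P\|P^1)\le2\sigma^2\theta^2\sum_{\pm}\mathbb E\,\big\|\mathbb E[\Delta\mid Y,V_1,S_2,N_1\pm\sigma\theta\Delta,\Pi]\big\|_F^2 .$$

Apply Lemma 4 with
$$O_1=V_1,\qquad O_2=\sqrt{2/3}\,S_2,\qquad O_3=N_1\pm\sigma\theta\Delta .$$
Their noises are independent standard matrices, and are independent of $B$. The full noise covariance is positive definite because of $E_1$ and $E_2$. Finally,
$$\sum_ic_i^2=\theta^2\Big(1+\frac16+\frac12\Big)=\frac{11}{12}<1 .$$
So $\mathrm{KL}(P\|P^1)\lesssim1$. The third term of (4.9) is bounded in the same way. ∎

## 5. Consequences

Fix $0<\alpha<\beta\le\beta_0$. Theorem 1 and (3.1) give
$$\mathrm{CC}(d,h)=\widetilde\Theta(d^2/h^2),\qquad1\le h\le\sqrt d .$$
The hard instances have $r(A)\asymp d$. In this regime, the relative error $r^{-1/2}$ obtained in [3] is the best possible with $\widetilde O(d)$ bits, up to logarithmic factors. The lower bound extends to any larger number of machines by giving the others zero inputs.

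The bound also applies to streaming data. Feed an algorithm the rows of $A_1^{1/2}$ followed by those of $A_2^{1/2}$. If it uses $m$ bits of memory and $q$ passes, two machines can simulate it with at most $2mq$ bits. Counting principal components exactly therefore requires $mq\gtrsim d^2/\log^2d$. With $\widetilde O(d)$ memory, this means $\widetilde\Omega(d)$ passes.

A much larger ratio between the thresholds does not help. With $\beta=\beta_0$ and $\alpha=d^{-a}$, for any fixed $a>0$, an exact count still needs $\Omega(d^2/\log^4d)$ bits. On the same instances, an eigenvalue with a known index is either at most $d^{-a}$ or at least $\beta_0$. Approximating the eigenvalue of a given index within any fixed polynomial factor thus also needs $\Omega(d^2/\log^4d)$ bits.

Our argument does not cover $\alpha=0$, and it leaves a polylogarithmic gap between the bounds. If the count is promised to be at most $r\ll d$, padding gives the lower bound $\widetilde\Omega(r^2)$ for exact counting, while the algorithm uses $\widetilde O(dr)$ bits. We do not close that gap.
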